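\documentclass[11pt]{article}
\usepackage{bbold,amsthm,amssymb,amsmath,hyperref}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tL}{\widetilde{\Lambda}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A zero-one law for the null controllability of one-dimensional parabolic systems with time-dependent couplings outside the control region}
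\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ parabolic equations on an interval, with diagonal diffusion and couplings of order zero and one. The controls act in a finite union $\omega$ of intervals away from the boundary. The coefficients are smooth, and in $\overline\omega$ they are analytic and independent of time. We let the couplings outside $\omega$ range over all smooth functions of time and space. If an explicit rank condition holds at one point of $\omega$, the system is null controllable in a given time for an open dense set of such couplings. Otherwise, for a residual set of them, it is not null controllable in any time. Hence null controllability survives all small smooth perturbations outside $\omega$ if and only if the rank condition and the Fattorini-Hautus test both hold.

In any dimension, with $\omega$ compactly contained in the domain, we prove the negative half for two equations in cascade whose coupling vanishes in $\omega$. It holds even among nonnegative couplings. We also prove it for $n$ equations with the same diffusion whose coupling matrix is constant in $\omega$ and violates the Kalman condition there.
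\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Presentation of the problem}

We study systems of $n\ge2$ real equations on $\Omega=(0,\pi)$ of the form
\begin{equation}\label{eq:S}
\left\{
\begin{aligned}
&\partial_t y-\partial_x(D\partial_x y)+(P+P_1)\partial_x y+(Q+Q_1)y=\mathbb{1}_\omega Bv,\\
&y=0\ \text{on }\partial\Omega,\qquad y(0)=y^0\in L^2(\Omega)^n,
\end{aligned}
\right.
\end{equation}
under the following assumptions.
\begin{itemize}
\item The control region $\omega$ is a finite union of open intervals $\omega_i$, whose closures are pairwise disjoint and contained in $\Omega$. The matrix $B$ is constant and has $n$ rows.
\item $D,P,Q$ are smooth $n\times n$ matrix functions of $x\in\overline\Omega$, and $D$ is diagonal and positive definite. Their restrictions to each $\overline{\omega_i}$ are real analytic.
\item The \emph{perturbation} $V=(P_1,Q_1)$ belongs to the Fr\'echet space $\X$ of pairs of smooth matrix functions on $\R\times\overline\Omega$ that vanish in $\R\times\omega$.
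\end{itemize}
Controls $v$ are square integrable. The system is \emph{null controllable} at time $T$ if every $y^0$ can be steered to $y(T)=0$. It is \emph{approximately controllable} at time $T$ if the states reached at that time from any $y^0$ are dense.

Known sufficient conditions for null controllability are of two kinds. Some involve only the coefficients in $\omega$ \cite{GT,DL18}. Others use the whole domain and allow the coupling to vanish in $\omega$ \cite{RT,AL,AK16,BM}. The border between the two kinds is delicate. Duprez \cite{duprez} stated that two equations in cascade are null controllable once their coupling, of order zero or one, meets $\omega$. Dupouy \cite{dupouy} disproved this by a suitable choice of the coupling outside $\omega$. She also noticed that, for a pure coupling of order one that does not vanish in $\overline\omega$, at most one eigenvalue can cause such a failure.

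This raises two questions. Which coefficients in $\omega$ guarantee controllability whatever happens outside? And when controllability relies on what lies outside $\omega$, does it survive a small change there? We answer both for System \eqref{eq:S}, with a local version of the exceptional set of \cite{dupouy}. Put
\[
\A^*\Phi=-(D\Phi')'-(P^\top\Phi)'+Q^\top\Phi .
\]

\begin{definition}
The \emph{exceptional set} $\tL_i$ is the set of $\lambda\in\C$ for which there is $\Phi\not\equiv0$ on $\omega_i$ with $\A^*\Phi=\lambda\Phi$ and $B^\top\Phi=0$ in $\omega_i$. No boundary condition is imposed.
\end{definition}

Write $\A^*\Phi=\lambda\Phi$ as $Y'=M(x,\lambda)Y$, where $Y=(\Phi,\Phi')$ and
\[
M=\begin{pmatrix}0&I\\ D^{-1}\big((Q-P')^\top-\lambda\big)&-D^{-1}(D'+P^\top)\end{pmatrix}.
\]
Let $K_0=(B^\top\ \ 0)$ and $K_{j+1}=\partial_xK_j+K_jM$. These matrices are polynomial in $\lambda$. Our rank condition is
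\begin{equation}\label{eq:K}\tag{K}
\exists\,(x,\lambda)\in\omega\times\C,\qquad \rank\begin{pmatrix}K_0(x,\lambda)\\ \vdots\\ K_{2n-1}(x,\lambda)\end{pmatrix}=2n .
\end{equation}
It is the condition of Silverman and Meadows \cite{SM}, with $x$ in the role of time. We also need the Fattorini-Hautus test for the unperturbed system:
\begin{equation}\label{eq:FH}\tag{FH}
\text{no Dirichlet eigenfunction $\Phi$ of $\A^*$ in $\Omega$ satisfies $B^\top\Phi=0$ in $\omega$.}
\end{equation}

\begin{theorem}\label{th:main}
Each $\tL_i$ is either finite or equal to $\C$, and \eqref{eq:K} holds if and only if at least one of them is finite. For $T>0$, let $\mathcal N_T$ be the set of $V\in\X$ for which System \eqref{eq:S} is null controllable at time $T$.
\begin{enumerate}
\item $\mathcal N_T=\X$ if and only if at least one $\tL_i$ is empty.
\item If \eqref{eq:K} holds, the interior of $\mathcal N_T$ is dense in $\X$. It contains every $V$ for which the system is approximately controllable at some time $T'<T$. It contains $V=0$ if and only if \eqref{eq:FH} holds.
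\item If \eqref{eq:K} fails, the perturbations for which the system is not approximately controllable at time $T$ are dense in $\X$, and $\bigcup_{T>0}\mathcal N_T$ is meagre.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:stable}
For any $T>0$, the following are equivalent.
\begin{enumerate}
\item System \eqref{eq:S} is null controllable at time $T$ for all $V$ in a neighbourhood of $0$ in $\X$.
\item System \eqref{eq:S} is approximately controllable at time $T$ for all $V$ in a neighbourhood of $0$ in $\X$.
\item Both \eqref{eq:K} and \eqref{eq:FH} hold.
\end{enumerate}
\end{corollary}

The main point is item 3 of the theorem. When \eqref{eq:K} fails, every controllability result is unstable. In particular, none can follow from an estimate that tolerates small bounded potentials, as the usual Carleman estimates do.

\begin{example}
Condition \eqref{eq:K} may fail even if all couplings act everywhere. Consider
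\[
(\partial_t-\partial_x^2)y_1=\mathbb{1}_\omega v,\qquad (\partial_t-\partial_x^2)y_2=-\partial_xy_1,\qquad (\partial_t-\partial_x^2)y_3=-y_1 .
\]
If $-\varphi''=\lambda\varphi$, then $\Phi=(0,\varphi,\varphi')$ solves $\A^*\Phi=\lambda\Phi$. So every $\tL_i$ equals $\C$. The test \eqref{eq:FH} holds, because $\varphi$ and $\varphi'$ cannot both vanish at $0$ unless $\varphi=0$.
\end{example}

\subsection{Two equations in cascade, and higher dimensions}

In this subsection, $\Omega\subset\R^d$ is a smooth bounded domain, $d\ge1$, and $\omega\Subset\Omega$ is any nonempty open set. Let $\LL=-\dv(\gamma\nabla\cdot)+\gamma_0$, where $\gamma>0$ and $\gamma_0$ are smooth on $\overline\Omega$. With Dirichlet conditions, consider
\begin{equation}\label{eq:C}
\left\{
\begin{aligned}
\partial_ty_1+\LL y_1&=\mathbb{1}_\omega v,\\
\partial_ty_2+\LL y_2&=-p\cdot\nabla y_1-qy_1 .
\end{aligned}
\right.
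\end{equation}
For $d=1$ this is the system of \cite{dupouy}. Let $\mathcal Y$ be the space of smooth pairs $(p,q)$ on $\R\times\overline\Omega$ that vanish in $\R\times\omega$. Let $\mathcal Y_+$ be the closed cone in $\mathcal Y$ defined by $p=0$ and $q\ge0$.

\begin{theorem}\label{th:cascade}
The following holds in $\mathcal Y$ and also in $\mathcal Y_+$. For every $T>0$, the couplings for which System \eqref{eq:C} is not approximately controllable at time $T$ are dense. The couplings for which it is null controllable at some time form a meagre set.
\end{theorem}

Time dependence cannot be dispensed with here. For $d=1$, $\LL=-\partial_x^2$ and $p=0$, every smooth $q(x)\ge0$ with $q\not\equiv0$ gives null controllability in any time \cite{RT,AL}.

Say that null controllability of \eqref{eq:C} at time $T$ is \emph{stable} if it holds for $(p,q)+(p_1,q_1)$ whenever $(p_1,q_1)$ lies in some neighbourhood of $0$ in $\mathcal Y$. The next result shows what the hypothesis of Duprez actually governs.

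\begin{corollary}\label{cor:duprez}
Let $p,q$ be smooth and independent of time, and let $T>0$.
\begin{enumerate}
\item If $d=1$, null controllability at time $T$ is stable if and only if $(\supp p\cup\supp q)\cap\omega\ne\emptyset$ and \eqref{eq:FH} holds.
\item If $d\ge1$ and $p=0$, it is stable if and only if $\supp q\cap\omega\neq\emptyset$.
\end{enumerate}
\end{corollary}

Finally, let $Q$ be a constant $n\times n$ matrix and consider, with Dirichlet conditions,
\begin{equation}\label{eq:Kal}
\partial_ty+\LL y+(Q+Q_1)y=\mathbb{1}_\omega Bv .
\end{equation}

\begin{theorem}\label{th:kalman}
Let $Q_1$ range over the smooth matrix functions on $\R\times\overline\Omega$ that vanish in $\R\times\omega$. If $\rank(B,QB,\dots,Q^{n-1}B)=n$, System \eqref{eq:Kal} is null controllable at any time for every $Q_1$. Otherwise, for every $T>0$ it fails to be approximately controllable at time $T$ for a dense set of $Q_1$, and it is null controllable at some time only for a meagre set of $Q_1$.
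\end{theorem}

The negative results rest on solutions that decay very fast while staying concentrated near a fixed hypersurface. If $s$ is the signed distance to it, they look like $E(t)e^{-As^2/8}\cos(k(t)s)$, with $k'=-kA/2$. Their tails are smaller than any power of $1/k$ once $A/\log k\to\infty$. This regime can last arbitrarily long, because
\[
\int^\infty \frac{dk}{k\log k\,\log\log k}=\infty .
\]
Only the tails reach the rest of the domain, and a tiny potential placed on one crest cancels their effect.

Section 2 collects the tools. Section 3 constructs the perturbations that destroy approximate controllability. Section 4 proves the positive results and concludes.

\medskip
All proofs use the adjoint system, with time reversed by $t\mapsto T-t$. For each of our three systems it has the form
\begin{equation}\label{eq:dual}
\HH\xi:=\partial_t\xi+L\xi+\mathcal R(t)\xi=0,\qquad \xi=0\ \text{on }\partial\Omega,\qquad \xi(0)\in L^2(\Omega)^n .
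\end{equation}
Here $L$ is a diagonal, selfadjoint, nonnegative operator of the form $-\dv(D\nabla\cdot)$, and $\mathcal R$ is a matrix operator of order one with smooth coefficients. For \eqref{eq:C} we write $\xi=(w,u)$ and $H=\partial_t+\LL$. Then $B^\top\xi=w$, and \eqref{eq:dual} reads
\begin{equation}\label{eq:dualC}
Hw=\dv(pu)-qu,\qquad Hu=0 .
\end{equation}
By duality, approximate controllability at time $T$ means that $B^\top\xi=0$ in $(0,T)\times\omega$ implies $\xi=0$. Null controllability at time $T$ means that
\begin{equation}\label{eq:obs}
\|\xi(T)\|\le C\|B^\top\xi\|_{L^2((0,T)\times\omega)}
\end{equation}
for all solutions, where $\|\cdot\|$ is the norm of $L^2(\Omega)$. We call a solution \emph{hidden} if $B^\top\xi=0$ in $(0,T)\times\omega$ and $\xi(T)\neq0$. A hidden solution rules out both properties.

\section{Local spectral properties of the adjoint operator and main tools}

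\subsection{The exceptional sets}

If $\A^*\Phi=\lambda\Phi$, then $\partial_x^jB^\top\Phi=K_jY$. The perturbation vanishes in $\omega$, so every solution of \eqref{eq:dual} for System \eqref{eq:S} satisfies likewise
\begin{equation}\label{eq:Kj}
\partial_x^jB^\top\xi=K_j(x,-\partial_t)(\xi,\partial_x\xi)\quad\text{in }(0,T)\times\omega .
\end{equation}

\begin{definition}
A system has a \emph{local identity} if there are an open ball $\omega'\subset\omega$, a monic polynomial $\varrho(x,\cdot)$ and a differential operator $\mathcal M$ such that every solution of \eqref{eq:dual}, for every perturbation, satisfies
\begin{equation}\label{eq:id}
\varrho(x,-\partial_t)\xi=\mathcal M B^\top\xi\quad\text{in }(0,T)\times\omega' .
\end{equation}
The coefficients of $\varrho$ and $\mathcal M$ are required to be real smooth functions of $x\in\overline{\omega'}$.
\end{definition}

The case $\varrho=1$ is the dual form of algebraic solvability, as used in the fictitious control method \cite{CL,DL16,DL18}.

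\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item The set $\tL_i$ is finite or equal to $\C$. In the second case, for each endpoint $e$ of $\omega_i$ there is a nonzero real polynomial vector $Y_e(\lambda)$ with this property: the solution of $\A^*\Phi=\lambda\Phi$ with $(\Phi,\Phi')(e)=Y_e(\lambda)$ satisfies $B^\top\Phi=0$ in $\omega_i$.
\item The set $\tL_i$ is finite if and only if \eqref{eq:K} holds with some $x\in\omega_i$.
\item Condition \eqref{eq:K} implies a local identity. For this, the coefficients need only be smooth and $\omega$ may be any open set.
\item If $\tL_i$ is empty, there is a local identity with $\varrho=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0\in\overline{\omega_i}$. By analyticity, $B^\top\Phi=0$ in $\omega_i$ if and only if $K_j(x_0,\lambda)Y(x_0)=0$ for all $j$. Thus
\begin{equation}\label{eq:ker}
\lambda\in\tL_i\iff\bigcap_{j\ge0}\ker K_j(x_0,\lambda)\neq\{0\}.
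\end{equation}

\emph{1.} If the rows of all the $K_j(x_0,\cdot)$ have rank $2n$ over $\R(\lambda)$, then $\tL_i$ is contained in the zero set of a nonzero minor. Otherwise they annihilate a real polynomial vector with coprime entries, and $\tL_i=\C$. Take $x_0=e$ to get $Y_e$.

\emph{2.} If the rank in \eqref{eq:K} is $2n$ at $(x,\lambda)$ with $x\in\omega_i$, then $\lambda\notin\tL_i$, so $\tL_i$ is finite. Conversely, fix a real $\lambda\notin\tL_i$. Let $\F$ be the field of quotients of real analytic functions on $\omega_i$. The $\F$-span of the rows of $K_0,\dots,K_j$ increases with $j$. By the recursion, it is constant as soon as two consecutive spans agree, hence for $j\ge2n-1$. If its final value were not $\F^{2n}$, a nonzero analytic vector would be annihilated by all the $K_j$. This contradicts \eqref{eq:ker}.

\emph{3.} Choose $2n$ rows whose determinant is not identically zero in $\omega\times\C$. On a small interval $\omega'$, this determinant has constant degree in $\lambda$ and a nonvanishing leading coefficient. Multiply the corresponding rows of \eqref{eq:Kj} by the adjugate matrix, and divide by that coefficient.

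\emph{4.} The rows of all the $K_j$ generate a submodule of $\F[\lambda]^{2n}$. It is free of rank at most $2n$. Let the rows of $U$ be a basis, so that $K_j=R_jU$ for some matrices $R_j$ over $\F[\lambda]$. For all $x_0$ outside a countable set, these matrices are defined at $x_0$. By \eqref{eq:ker}, $U(x_0,\lambda)$ is then injective for every $\lambda\in\C$. So $U$ is square and $\det U$ is a nonzero element of $\F$. The submodule is therefore all of $\F[\lambda]^{2n}$, and the identity matrix is a finite sum $\sum S_jK_j$ with $S_j$ over $\F[\lambda]$. Choose $\overline{\omega'}$ free of poles of the $S_j$ and use \eqref{eq:Kj}.
\end{proof}

\subsection{Analytic tools}

Fix a bounded open interval $I\supset[-1,T+1]$ and a large parameter $\tau$. For $t\in I$ define $k=k(t)>0$ and $A=A(t)$ by
\[
k^2=\exp\exp\exp(\tau-t),\qquad A=\log k^2\cdot\log\log k^2 .
\]
Then $k'=-kA/2$. All asymptotic statements refer to $\tau\to+\infty$ and are uniform in $t\in I$. In particular, $A/\log k\to\infty$ and $A=O(k^\varepsilon)$ for every $\varepsilon>0$. Constants never depend on $\tau$.

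Let $G(\lambda)=\log\log\log\lambda$ for $\Re\lambda>100$, and let $\psi$ be a primitive of $-G$ that is real on the real axis. Put
\[
f_t(\kappa)=\psi(\kappa^2)+(\tau-t)\kappa^2,\qquad E(t)=\sqrt{\pi A/2}\;e^{f_t(k)},\qquad
\langle g\rangle_t=\int_{11}^\infty g(\kappa)e^{f_t(\kappa)}\,d\kappa .
\]
We have $f_t'(\kappa)=2\kappa\big(G(k^2)-G(\kappa^2)\big)$ and
\[
\partial_t\langle g\rangle_t=-\langle\kappa^2g\rangle_t,\qquad E'/E=-k^2+O(A).
\]
A quantity is \emph{negligible} if it is $O(k^{-N}E)$ for every $N$.

\begin{lemma}\label{lem:packet}
Let $m\in\R$, $\delta>0$, and let $\mathcal W$ be the window $[k-k^{1/4},k+k^{1/4}]$.
\begin{enumerate}
\item We have $\langle\kappa^m\rangle_t=k^mE\,(1+o(1))$, and the part of this integral outside $\mathcal W$ is negligible.
\item Let $g$ be holomorphic on one of the two rectangles $\{\Re\kappa\in\mathcal W,\ 0\le\pm\Im\kappa\le k^{1/4}\}$, with $|g|\le Ck^me^{-\delta|\Im\kappa|}$ there. Then $\int_{\mathcal W}g\,e^{f_t}d\kappa$ is negligible.
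\end{enumerate}
\end{lemma}

\begin{proof}
We have $f_t'(k)=0$ and $f_t''(k)=-4/A$. On the disc $|\kappa-k|\le k/4$, the function $f_t$ is holomorphic and $f_t'''=O(1/k)$. Hence
\begin{equation}\label{eq:taylor}
f_t(k+z)=f_t(k)-2z^2/A+O(k^{-1/4})\qquad\text{for }|z|\le2k^{1/4}.
\end{equation}
This gives the asymptotics of the integral over $\mathcal W$. The function $f_t$ increases on $[11,k]$ and is concave on $[k,\infty)$, with $f_t'(k+k^{1/4})\le-1$. Since $f_t(k\pm k^{1/4})\le f_t(k)-k^{1/2}/A$, the rest of the integral is negligible.

For item 2, move the path to $\Im\kappa=\pm\delta A/4$. By \eqref{eq:taylor}, the vertical sides give negligible contributions. On the horizontal side,
\[
|ge^{f_t}|\le Ck^me^{f_t(k)}\exp\big(-2(\Re\kappa-k)^2/A+\delta^2A/8-\delta^2A/4\big).
\]
We conclude because $e^{-\delta^2A/8}=O(k^{-N})$ for every $N$.
\end{proof}

The next lemma solves the adjoint system with a prescribed decay rate. It is the dual form of a weighted estimate of the type used for backward uniqueness \cite{AN}.

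\begin{lemma}\label{lem:solve}
Let $\HH$ be as in \eqref{eq:dual} and let $N\ge0$. For $\tau$ large and any $F\in L^2(I\times\Omega)^n$, there is $z\in H^1_{\rm loc}(I;L^2)\cap L^2_{\rm loc}(I;H^2\cap H^1_0)$ such that
\[
\HH z=F,\qquad \|k^Nz/E\|_{L^2(I\times\Omega)}\le\|k^NF/E\|_{L^2(I\times\Omega)} .
\]
\end{lemma}

\begin{proof}
Let $\mu=k^{-N}E$, so that $\mu'/\mu=-k^2+O(A)$. The formal adjoint of $\mu^{-1}\HH\mu$ is
\[
\mathcal T=-\partial_t+L-k^2+\mathcal R^*+O(A).
\]
Take $\eta\in H^1_0(I;L^2)\cap L^2(I;H^2\cap H^1_0)$. In this proof, norms are those of $L^2(I\times\Omega)$. Since $(k^2)'=-k^2A$, an integration by parts gives
\[
\|(-\partial_t+L-k^2)\eta\|^2=\|\partial_t\eta\|^2+\|(L-k^2)\eta\|^2+\|k\sqrt A\,\eta\|^2 .
\]
On the other hand,
\[
\|(\mathcal R^*+O(A))\eta\|^2\le C\big((L\eta,\eta)+\|A\eta\|^2\big)\le C\big(\|(L-k^2)\eta\|\,\|\eta\|+\|k\eta\|^2\big).
\]
As $A\to\infty$, this is $o(1)$ times the previous quantity. So $\|\eta\|\le\|\mathcal T\eta\|$ for $\tau$ large.

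By the Hahn-Banach theorem, there is $\zeta$ with $\|\zeta\|\le\|F/\mu\|$ and $(\zeta,\mathcal T\eta)=(F/\mu,\eta)$ for all such $\eta$. Put $z=\mu\zeta$. For $\chi\in C_c^\infty(I)$, the function $\chi z$ solves by transposition the Cauchy-Dirichlet problem with zero initial value and source $\chi F+\chi'z\in L^2$. By uniqueness it is the strong solution of that problem.
\end{proof}

We use two standard facts. The first is interior parabolic regularity at scale $1/k$. Let $t_*\in[-1,T+1]$, $k_*=k(t_*)$, and let $R$ be fixed. Consider the cylinder
\[
\mathcal C=\{|t-t_*|<k_*^{-2},\ |x-x_*|<R/k_*\}.
\]
On it, $k/k_*\to1$ and $E(t_*+\sigma/k_*^2)/E(t_*)\to e^{-\sigma}$. After parabolic rescaling, the coefficients of $\HH$ are bounded in $C^\infty$. So if $\HH z=0$ in $\mathcal C$, then on the cylinder of half the size
\begin{equation}\label{eq:int}
|\partial_{t,x}^\alpha z|\le C_\alpha k_*^{2|\alpha|+1+d/2}\|z\|_{L^2(\mathcal C)} .
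\end{equation}

The second is observability when all components are observed. Add the Carleman estimates of Fursikov and Imanuvilov \cite{FI} for the $n$ equations, and absorb the lower order terms. This gives, for any nonempty open $\mathcal U\subset\Omega$ and any solution on $(t_1,t_2)$,
\begin{equation}\label{eq:FI}
\|\xi(t_2)\|\le C\|\xi\|_{L^2((t_1,t_2)\times \mathcal U)} .
\end{equation}
The constant is uniform when the coefficients of $\mathcal R$ stay bounded. Letting $t_2$ decrease to $t_1$, we see that a solution which vanishes in $(t_1,t_2)\times\mathcal U$ vanishes for all $t\ge t_1$.

\section{Approximate controllability}

\subsection{Earlier results}

For couplings independent of time, approximate controllability is decided by \eqref{eq:FH}. This is worked out for one-dimensional cascades in \cite{BO,dupouy}. Kavian and de Teresa \cite{KT} proved approximate controllability in any dimension when the coupling is the characteristic function of an open set.

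The closest negative results are those of Duprez and Lissy \cite[Theorems 2 and 3]{DL18} and of Dupouy \cite[Corollary 3.1]{dupouy}. They treat two equations, and tune the coefficients outside $\omega$ so that one eigenfunction becomes hidden. The change is not required to be small. Dolecki and Russell \cite{DR} showed, in an abstract setting, that a small compact perturbation can destroy null controllability in a given time.

We first extend the constructions of \cite{DL18,dupouy} to all systems \eqref{eq:S}, and then turn to small perturbations. In both cases we create a coefficient by dividing a residual by the solution. This device is classical in counterexamples to unique continuation, see \cite[Section 13.6]{Ho}.

\subsection{Perturbations of arbitrary size}

\begin{proposition}\label{prop:large}
If no $\tL_i$ is empty, then for every $T>0$ there is $V\in\X$ for which System \eqref{eq:S} has a hidden solution.
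\end{proposition}

\begin{proof}
Choose $\lambda_i\in\tL_i$ and a corresponding $\Phi_i$, extended to $\overline\Omega$ by the differential equation. Take $\Phi_i$ real if $\lambda_i$ is real. Put $\xi_i=\Re(e^{-\lambda_it}\Phi_i)$.

We claim that for a dense set of $x$ we have $(\xi_i,\partial_x\xi_i)(t,x)\ne0$ for all $t$. This is clear if $\lambda_i$ is real. Otherwise, suppose that it fails on an interval. Then $(\Phi_i,\Phi_i')$ is a multiple of a real vector at each point of that interval. Shrink it so that some component $\varphi$ of $\Phi_i$ does not vanish. Both $\Phi_i/\varphi$ and $\varphi'/\varphi$ are real. So $\Phi_i$ is a constant multiple of a real function there, and $\lambda_i$ is real, a contradiction.

Enlarge the $\omega_i$ to disjoint compact intervals $J_i\subset\Omega$ whose endpoints belong to these dense sets. Put $\mathcal U=\Omega\setminus\bigcup J_i$. Let $\xi^0$ be smooth, equal to $\xi_i$ near $J_i$ and to $(\sin x,0,\dots,0)$ near $\partial\Omega$. Let $\beta(x)$ be smooth on $\R$, positive in $\mathcal U$ and zero elsewhere. Put
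\[
\xi=\xi^0+\beta(x)(c_0+c_1x),\qquad Y=(\xi,\partial_x\xi),\qquad (c_0,c_1)\in\R^{2n}.
\]
For $t\in[-1,T+1]$, we have $Y\neq0$ at the points of $\partial\mathcal U$. For each $(t,x)$ with $x\in\mathcal U$, exactly one value of $(c_0,c_1)$ makes $Y(t,x)$ vanish, and it depends smoothly on $(t,x)$. These values form a null set because $2n>2$. So we may assume that $Y\ne0$ on $[-1,T+1]\times\overline{\mathcal U}$.

The function $F=(\partial_t+\A^*)\xi$ vanishes on each $J_i$. Hence $(R_0\ \ R_1)=-FY^\top/|Y|^2$, extended by zero to the $J_i$, is smooth, and $F+R_0\xi+R_1\partial_x\xi=0$. Take $P_1^\top=-R_1$ and $Q_1^\top=R_0-\partial_xR_1$. Reverse time and cut off outside $[0,T]$. Then $\xi$ is a hidden solution.
\end{proof}

\subsection{Small perturbations}

We begin with a reduction. A smooth function that vanishes in $\R\times\omega$ is flat on $\R\times\overline\omega$. Let $0\le\chi_\varepsilon(x)\le1$ be equal to $1$ near $\overline\omega$ and supported within distance $\varepsilon$ of it, with $|\partial^\alpha\chi_\varepsilon|\le C_\alpha\varepsilon^{-|\alpha|}$. Multiplying the function by $1-\chi_\varepsilon$ approximates it in $C^\infty$ and keeps its sign. So, in the three settings, it is enough to start from a perturbation (for \eqref{eq:C}, a coupling) such that
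\begin{equation}\label{eq:gap}
\text{it vanishes in $\R\times\mathcal U$ for some open set $\mathcal U$ with }\overline\omega\subset\mathcal U\Subset\Omega .
\end{equation}

\subsubsection{Gluing along a crest}

Let $\OO$ be an open set with $\omega\subset\OO\Subset\Omega$ and smooth boundary $S$. Let $s$ be a smooth function near $S$, negative in $\OO$, with $s=0$ and $\nabla s\ne0$ on $S$. Fix a compact interval $J\subset(0,\infty)$ of positive length, and define the layer
\[
\Gamma=\{(t,x):\ t\in[-1,T+1],\ k(t)s(x)\in J\}.
\]

\begin{lemma}\label{lem:glue}
Assume that for every large $N$ and all large $\tau$ there is a smooth real function $\xi^0$ on $I\times\Omega$, vanishing near $\partial\Omega$, such that:
\begin{enumerate}
\item $B^\top\xi^0=0$ in $I\times\omega$;
\item $F=\HH\xi^0$ vanishes in a fixed neighbourhood of $\overline\OO$, and $|F|\le Ck^{-N}E$;
\item $|\xi^0|\ge cE$ and $|\partial^\alpha\xi^0|\le C_\alpha k^{2|\alpha|}E$ on $\Gamma$, with $c>0$.
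\end{enumerate}
Then for every $r$ there is a matrix function $R\in C_c^\infty(\R\times(\Omega\setminus\overline\OO))$, arbitrarily small in $C^r$, such that $\HH+R$ has a hidden solution.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:solve}, there is $z$ with $\HH z=-F$ and $\|k^Nz/E\|_{L^2}\le C$. Near $S$ we have $\HH z=0$, so \eqref{eq:int} gives
\[
|\partial^\alpha z|\le C_\alpha k^{2|\alpha|+1+d/2-N}E\quad\text{on }\Gamma .
\]
Let $\theta_0$ increase smoothly from $0$ to $1$, with $\theta_0'$ supported in the interior of $J$. Put $\theta=\theta_0(ks)$ near $S$. Extend it by $0$ in $\OO$ and by $1$ in the rest of $\Omega$. Then $|\partial^\alpha\theta|\le C_\alpha k^{2|\alpha|}$.

Set $\xi=\xi^0+\theta z$. It satisfies the Dirichlet condition, and $B^\top\xi=0$ in $\omega$. Since $\theta=1$ on the support of $F$,
\[
\HH\xi=[\HH,\theta]z=:g .
\]
For $t\in[-1,T+1]$, the function $g$ is supported in $\Gamma$. There $|\xi|\ge cE/2$, provided $N>1+d/2$. So $R=-g\xi^\top/|\xi|^2$, extended by zero, is smooth and satisfies $(\HH+R)\xi=0$. Moreover
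\[
|\partial^\alpha R|\le C_\alpha k^{2|\alpha|+d+5-N}.
\]
Take $N>2r+d+5$ and then $\tau$ large. Finally multiply $R$ by a fixed function of $t$ that equals $1$ on $[0,T]$ and is supported in $(-1,T+1)$. We have $\xi(T)\neq0$ because $\xi$ does not vanish on $\Gamma$.
\end{proof}

\subsubsection{General systems on an interval}

\begin{proposition}\label{prop:1d}
If every $\tL_i$ equals $\C$, then for every $T>0$ the perturbations for which System \eqref{eq:S} has a hidden solution are dense in $\X$.
\end{proposition}

\begin{proof}
Let $V$ satisfy \eqref{eq:gap}. We check the hypotheses of Lemma \ref{lem:glue} with $\OO=\omega$ and $s$ the signed distance to $\partial\omega$.

\emph{Step 1: a packet at each endpoint.} Let $e$ be an endpoint of $\omega_i$, and let $Y_e$ be given by Lemma \ref{lem:alg}. Let $\Phi(\cdot,\kappa)$ solve $\A^*\Phi=\kappa^2\Phi$ on $\overline\Omega$ with
\[
(\Phi,\Phi')(e,\kappa)=\kappa^{-m}Y_e(\kappa^2).
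\]
We choose the integer $m$ so that $(\Phi,\kappa^{-1}\Phi')(e,\kappa)$ has a finite nonzero limit as $\kappa\to\infty$. Put
\[
\xi_e(t,x)=\langle\Phi(x,\cdot)\rangle_t .
\]
This function is real. It satisfies $(\partial_t+\A^*)\xi_e=0$ in $\Omega$, and $B^\top\xi_e=0$ in $\omega_i$.

Let $Z_\pm=\Phi\mp i\kappa^{-1}D^{1/2}\Phi'$ and $Z=(Z_+,Z_-)$. Then
\begin{equation}\label{eq:Z}
Z'=(i\kappa\Sigma+C_0+\kappa^{-1}C_1)Z,\qquad \Sigma=\diag(D^{-1/2},-D^{-1/2}),
\end{equation}
with smooth matrices $C_0(x)$ and $C_1(x)$. Since $\Sigma$ is real and diagonal, Gronwall's lemma bounds $Z$ uniformly for real $\kappa\ge11$. Thus $\partial_x^j\Phi=O(\kappa^j)$. By Lemma \ref{lem:packet},
\[
|\partial^\alpha\xi_e|\le C_\alpha k^{2|\alpha|}E .
\]
Moreover, $\Phi(e+y/\kappa,\kappa)$ converges locally uniformly in $y$ to a nonzero solution $\Phi_e$ of $-D(e)\Phi_e''=\Phi_e$. By Lemma \ref{lem:packet} again,
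\begin{equation}\label{eq:profile}
\xi_e(t,e+y/k)=E\,\big(\Phi_e(y)+o(1)\big)\quad\text{locally uniformly in }y .
\end{equation}

\emph{Step 2: $\xi_e$ and $\partial_x\xi_e$ are negligible for $|x-e|\ge\delta$, for each $\delta>0$.} We separate the two directions of propagation by the usual block diagonalization \cite{Wa}. Fix $N$. Change the unknown in \eqref{eq:Z} successively by matrices $I+\kappa^{-j}S_j(x)$, $1\le j\le N$, where $S_j$ has zero diagonal blocks. The $j$-th change adds $i[\Sigma,S_j]$ to the coefficient of $\kappa^{1-j}$ and leaves the higher powers unchanged. The two blocks of $\Sigma$ have disjoint spectra, so a smooth $S_j$ removes the off-diagonal blocks of that coefficient. We obtain $Z=\Theta\widetilde Z$ with
\[
\widetilde Z'=\big(i\kappa\Sigma+C_2(x,\kappa)+O(\kappa^{-N})\big)\widetilde Z .
\]
Here $C_2$ is block diagonal, and $\Theta$, $\Theta^{-1}$, $C_2$ are holomorphic and bounded for large $|\kappa|$.

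Let $(\zeta_+,\zeta_-)$ solve the same system without the remainder, with the same value at $x=e$. It is holomorphic for large $|\kappa|$. For large real $\kappa$, Duhamel's formula gives
\[
Z=\Theta(\zeta_+,0)+\Theta(0,\zeta_-)+O(\kappa^{-N}).
\]
Differentiating $|\zeta_\pm|^2$ in $x$, we find $c>0$ such that
\[
|\zeta_\pm(x,\kappa)|\le Ce^{-c|x-e|\,|\Im\kappa|}\qquad\text{if }\pm(x-e)\Im\kappa\ge0 .
\]
For $|x-e|\ge\delta$, item 2 of Lemma \ref{lem:packet} applies to each of the two terms, and to their products with $\kappa$. Hence $\xi_e$ and $\partial_x\xi_e$ are $O(k^{1-N}E)$. The claim follows, since $\xi_e$ does not depend on $N$.

\emph{Step 3: conclusion.} Choose cutoffs $\chi_i\in C_c^\infty(\mathcal U)$ with disjoint supports and $\chi_i=1$ near $\overline{\omega_i}$. Writing $\omega_i=(a_i,b_i)$, put
\[
\xi^0=\sum_i\chi_i(\xi_{a_i}+\xi_{b_i}).
\]
Hypothesis 1 of Lemma \ref{lem:glue} holds. Since $V=0$ in $\mathcal U$, we have $\HH\xi^0=\sum_i[\A^*,\chi_i](\xi_{a_i}+\xi_{b_i})$. So hypothesis 2 follows from Step 2. The finitely many profiles $\Phi_e$ are analytic and nonzero, so we can choose $J$ such that none of them vanishes on $J\cup(-J)$. Hypothesis 3 then follows from Steps 1 and 2.

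The lemma gives $R$, and we add $R(T-t,x)^\top$ to $Q_1$.
\end{proof}

\subsubsection{Any dimension}

Assume \eqref{eq:gap}. Take $h\in C_c^\infty(\mathcal U)$ equal to $1$ near $\overline\omega$, and a regular value $c\in(0,1)$ of $h$. Let $\OO=\{h>c\}$ and $S=\partial\OO$. Let $s$ be the signed distance to $S$ for the metric $\gamma^{-1}dx^2$, negative in $\OO$. Then $\gamma|\nabla s|^2=1$ on a tubular neighbourhood $\{|s|\le3\delta\}$, which we take inside $\mathcal U\setminus\overline\omega$. There
\[
(\LL-\kappa^2)(e^{i\kappa s}a)=e^{i\kappa s}(\LL a-i\kappa\,\mathcal Da),\qquad \mathcal Da=2\gamma\nabla s\cdot\nabla a+\dv(\gamma\nabla s)\,a .
\]
Solve the transport equations $\mathcal Da_0=0$ and $i\mathcal Da_j=\LL a_{j-1}$, with $a_0=1$ and $a_j=0$ on $S$ for $j\ge1$. Let $\chi_0$ be a cutoff equal to $1$ on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. For $m\ge0$ and an integer $N>m+1+d/2$, define
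\[
Z_m(t,x)=\chi_0(s)\Big\langle\kappa^{-m}e^{i\kappa s}\sum_{j=0}^Na_j(x)\kappa^{-j}\Big\rangle_t .
\]

\begin{lemma}\label{lem:hyp}
We have $|HZ_m|\le Ck^{-N}E$. Suppose that $Z=Z_m+z$ satisfies $HZ=0$ in $\{|s|<\delta\}$, and that $\|k^Nz/E\|_{L^2}\le C$. Then, for $t\in[-1,T+1]$ and $|ks|\le1$,
\[
Z=k^{-m}E\,\big(e^{iks}+o(1)\big),\qquad |\partial^\alpha Z|\le C_\alpha k^{2|\alpha|-m}E .
\]
The same holds for real and imaginary parts taken separately.
\end{lemma}

\begin{proof}
Applying $H$ to the bracket gives $\langle\kappa^{-m-N}e^{i\kappa s}\LL a_N\rangle_t=O(k^{-N}E)$. The terms that contain derivatives of $\chi_0$ are supported in $|s|\ge\delta$. They are negligible by Lemma \ref{lem:packet}.

That lemma also gives $Z_m=k^{-m}E\,(e^{iks}+o(1))$ when $ks$ is bounded. Rescale a cylinder $\mathcal C$ centred at a point $(t_*,x_*)$ with $x_*\in S$ to unit size, with variables $(\sigma,y)$, and divide by $k_*^{-m}E(t_*)$. Then $Z_m$ differs from $e^{-\sigma+i\nabla s(x_*)\cdot y}$ by $o(1)$ uniformly. The function $z$ tends to $0$ in $L^2$, since $N>m+1+d/2$. By interior regularity, $Z$ is bounded in $C^\infty$ on a smaller cylinder. The approximation of $Z$, which holds in $L^2$, is therefore uniform there.
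\end{proof}

\begin{proposition}\label{prop:cascade}
Let $(p,q)\in\mathcal Y$ satisfy \eqref{eq:gap}. For all $T$ and $r$ there is $q_1\in C_c^\infty(\R\times(\Omega\setminus\overline\omega))$, nonnegative and arbitrarily small in $C^r$, such that System \eqref{eq:C} with coupling $(p,q+q_1)$ has a hidden solution.
\end{proposition}

\begin{proof}
Fix $m>2r+4$ and $N>m+1+d/2$. The coupling vanishes on the support of $Z_0$. So the pair $(\Im Z_m,\Re Z_0)$ solves \eqref{eq:dualC} up to $O(k^{-N}E)$. Lemma \ref{lem:solve}, applied to the system \eqref{eq:dualC}, corrects it into an exact Dirichlet solution $(\tilde w,u)$. In the same way, we correct $\Re Z_m$ into a solution $\tilde u$ of $H\tilde u=0$.

All three functions are annihilated by $H$ in $\mathcal U$. By Lemma \ref{lem:hyp}, on the layer $|ks|\le1$,
\[
u=E(\cos ks+o(1)),\qquad \tilde u=k^{-m}E(\cos ks+o(1)),\qquad \tilde w=k^{-m}E(\sin ks+o(1)).
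\]
Thus $u$ and $\tilde u$ are positive there. The ratio $\rho=\tilde w/\tilde u$ equals $\tan ks+o(1)$, and $|\partial^\alpha\rho|\le C_\alpha k^{2|\alpha|}$.

Let $\Psi$ be a smooth convex function with $\Psi(\rho)=0$ for $\rho\le-1/2$ and $\Psi(\rho)=\rho$ for $\rho\ge1/2$. Define
\[
w=\begin{cases}
\tilde u\,\Psi(\rho)&\text{on the layer},\\
0&\text{in the rest of }\OO,\\
\tilde w&\text{in the rest of }\Omega .
\end{cases}
\]
Since $\tan(3/4)>1/2$, these definitions agree where $3/4\le|ks|\le1$. From $H\tilde u=H(\tilde u\rho)=0$ we get, on the layer,
\[
Hw=-\gamma\,\tilde u\,\Psi''(\rho)|\nabla\rho|^2=-q_1u,\qquad q_1:=\gamma\,\frac{\tilde u}{u}\,\Psi''(\rho)|\nabla\rho|^2\ge0 .
\]
Extend $q_1$ by zero outside the layer. It is smooth, and $|\partial^\alpha q_1|\le C_\alpha k^{2|\alpha|+4-m}$.

The coupling $(p,q)$ vanishes in $\OO$ and on the layer. Hence $Hw=\dv(pu)-(q+q_1)u$ in all of $\Omega$. Moreover $w=0$ in $\omega$ and $u(T)\ne0$. Take $\tau$ large, reverse time in $q_1$, and multiply it by a fixed nonnegative cutoff in $t$ that equals $1$ on $[0,T]$ and is supported in $(-1,T+1)$.
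\end{proof}

\begin{proposition}\label{prop:kalman}
If $\rank(B,QB,\dots,Q^{n-1}B)<n$, then for every $T>0$ the $Q_1$ for which System \eqref{eq:Kal} has a hidden solution are dense.
\end{proposition}

\begin{proof}
Let $Q_1$ satisfy \eqref{eq:gap}. By the rank hypothesis, $b'+Q^\top b=0$ has a nonzero real solution $b(t)$ with $B^\top b\equiv0$. Use Lemma \ref{lem:solve}, on an interval slightly larger than $I$, to correct $\Re Z_0$ into a solution $u=\Re Z_0+z$ of $Hu=0$. Let $\chi\in C_c^\infty(\mathcal U)$ be equal to $1$ near $\overline\OO\cup\{|s|\le3\delta\}$. Put $\xi^0=\chi u\,b(t)$.

Then $B^\top\xi^0=0$ and $\HH\xi^0=([H,\chi]u)\,b$. Near the support of $\nabla\chi$ we have $u=z$ and $Hz=0$. So \eqref{eq:int} gives $|\HH\xi^0|\le Ck^{3+d/2-N}E$, where $N$ is arbitrarily large. By Lemma \ref{lem:hyp}, hypothesis 3 of Lemma \ref{lem:glue} holds with $J=[1/2,1]$. That lemma concludes the proof.
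\end{proof}

\section{Null controllability}

\subsection{Known results}

Null controllability in any time is known for cascades whose couplings are bounded away from zero on an open subset of $\omega$ \cite{GT}, and under Kalman conditions for constant couplings \cite{AK09}. It also holds under algebraic conditions when there are $n-1$ controls \cite{DL16,DL18}. Duprez and Lissy \cite[Remark 2]{DL18} point out that no reasonable necessary and sufficient condition is known, even for two equations. In the setting of System \eqref{eq:S}, Corollary \ref{cor:stable} provides one for stable null controllability.

For time-independent couplings that vanish in $\omega$, the works \cite{AK16,duprez,dupouy,BM} give formulas for the minimal time in one dimension. The controllable data are described in \cite{LPT}. Theorem \ref{th:cascade} shows that a generic smooth time-dependent change of such a coupling makes the minimal time infinite.

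The positive results below adapt known methods. They combine algebraic elimination, as in \cite{CL,DL16}, with compactness-uniqueness. For the latter in the autonomous case, see Olive \cite{olive}.

\subsection{Systems with a local identity}

In this subsection we assume that \eqref{eq:id} holds. The dimension is arbitrary, and $V$ denotes the perturbation outside $\omega$.

\begin{lemma}\label{lem:relax}
Let $0<t_1<t_2<t_3\le T$. Every solution of \eqref{eq:dual} satisfies
\begin{equation}\label{eq:relax}
\|\xi(t_1)\|\le C\big(\|B^\top\xi\|_{L^2((0,t_3)\times\omega)}+\|\xi(t_2)\|\big),
\end{equation}
with $C$ locally uniform in $V$. If $\varrho=1$, the last term can be omitted.

Let $N(V,t_3)$ be the space of initial values for which $B^\top\xi=0$ in $(0,t_3)\times\omega$. This space has finite dimension. A solution issued from a nonzero element of it does not vanish identically in $(t_1,t_3)\times\omega'$.
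\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty((0,t_1)\times\omega')^n$. Solve the ordinary differential equation $\varrho(x,\partial_t)\eta=\varphi$ with $\eta=0$ near $t=0$. Let $\chi(t)$ be equal to $1$ for $t\le t_2$ and to $0$ near $t_3$. Testing \eqref{eq:id} against $\chi\eta$ gives
\[
(\xi,\varphi)=\big(B^\top\xi,\mathcal M^*(\chi\eta)\big)-\big(\xi,[\varrho(x,\partial_t),\chi]\eta\big).
\]
The commutator is supported in $t\ge t_2$, where $\|\xi(t)\|\le C\|\xi(t_2)\|$. It is zero if $\varrho=1$. So, for $\ell$ large, the norm of $\xi$ in $H^{-\ell}((0,t_1)\times\omega')$ is bounded by the right-hand side of \eqref{eq:relax}.

In $(0,t_1)\times\omega'$, the function $\xi$ solves a fixed parabolic system with smooth coefficients. By interior regularity, the same bound holds for its $L^2$ norm on a smaller cylinder. Now \eqref{eq:FI} gives \eqref{eq:relax}.

If $\xi(0)\in N(V,t_3)$, then $\varrho(x,-\partial_t)\xi=0$ in $(0,t_3)\times\omega'$, so $\xi$ is analytic in $t$ there. If it vanishes in $(t_1,t_3)\times\omega'$, it vanishes in $(0,t_3)\times\omega'$, and $\xi=0$ by \eqref{eq:FI}. In particular, $\xi(0)\mapsto\xi(t_1)$ is injective on $N(V,t_3)$. On its range, the compact map $\xi(t_1)\mapsto\xi(t_2)$ is bounded below by \eqref{eq:relax}. Hence the dimension is finite.
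\end{proof}

\begin{proposition}\label{prop:open}
\begin{enumerate}
\item If $\varrho=1$, the system is null controllable at any time for every $V$.
\item Suppose that the system is approximately controllable at time $T'<T$ for some $V$. Then it is null controllable and approximately controllable at time $T$ for all perturbations close to $V$.
\item If \eqref{eq:FH} holds, the time-independent system with $V=0$ is approximately controllable at any time.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 follows from \eqref{eq:relax} without its last term.

For item 2, put $t_1=T-T'$. We claim that $\|\xi(t_1)\|\le C\|B^\top\xi\|_{L^2((0,T)\times\omega)}$ for all perturbations close to $V$. This implies \eqref{eq:obs}. By the last assertion of Lemma \ref{lem:relax}, it also implies approximate controllability.

If the claim is false, there are $V_j\to V$ and solutions $\xi_j$ with $\|\xi_j(t_1)\|=1$ and $B^\top\xi_j\to0$ in $L^2((0,T)\times\omega)$. Fix $t_2\in(t_1,T)$. By the energy estimates, a subsequence converges weakly on $(t_1,T)$ to a solution $\xi$ for $V$, with $B^\top\xi=0$ in $\omega$. The sequence $\xi_j(t_2)$ is bounded in $H^1_0$, so it converges strongly to $\xi(t_2)$. Then $\xi(t_2)\ne0$ by \eqref{eq:relax}. The interval $(t_1,T)$ corresponds to $(0,T')$ in the original time. This contradicts approximate controllability at time $T'$.

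For item 3, the semigroup generated by $-\A^*$ is analytic, so it leaves $N(0,T)$ invariant. This space has finite dimension. If it is nonzero, its complexification contains an eigenfunction of $\A^*$, which violates \eqref{eq:FH}.
\end{proof}

\begin{proposition}\label{prop:dense}
If System \eqref{eq:S} has a local identity, then for every $T>0$ it is approximately controllable at time $T$ for a dense set of $V\in\X$.
\end{proposition}

\begin{proof}
Let $\mathcal V\subset\X$ be open and nonempty. Choose $(V,t_0)\in\mathcal V\times(0,T)$ that minimizes $\dim N(V,t_0)$. It suffices to show that this dimension is zero. Suppose instead that $N(V,t_0)$ contains $\xi^0\ne0$, and let $\xi$ be the solution issued from $\xi^0$.

Let $V'\in\mathcal V$ give the same adjoint operator as $V$ for $t\le t_0$. For $t_0<t<T$ we have $N(V',t)\subset N(V,t_0)$, and equality holds by minimality. So the solution $\xi'$ for $V'$ issued from $\xi^0$ satisfies $B^\top\xi'=0$ in $(0,T)\times\omega$. This applies in particular to $V'=V$. Both $\xi$ and $\xi'$ are then analytic in $t$ in $(0,T)\times\omega'$, and they agree for $t\le t_0$. Thus
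\begin{equation}\label{eq:same}
\xi'=\xi\quad\text{in }(0,T)\times\omega' .
\end{equation}

By Lemma \ref{lem:relax} and \eqref{eq:FI}, $\xi$ does not vanish identically in $(t_0,T)\times(\Omega\setminus\overline\omega)$. Choose a box $(t_1,t_2)\times\mathcal U$, relatively compact in this set, on which $\xi$ has no zero. For $F\in C_c^\infty((t_1,t_2)\times\mathcal U)^n$ and $\varepsilon$ small, let $V'$ correspond to the operator $\HH+\varepsilon F\xi^\top/|\xi|^2$.

For $t>t_2$, the difference $\xi'-\xi$ solves \eqref{eq:dual}. So \eqref{eq:same} and \eqref{eq:FI} give $\xi'(t_2)=\xi(t_2)$. Differentiating at $\varepsilon=0$, we find that the solution of $\HH\zeta=-F$ with $\zeta(t_1)=0$ satisfies $\zeta(t_2)=0$. By density, this holds for every $F\in L^2((t_1,t_2)\times\mathcal U)^n$. It is false for $\zeta=(t-t_1)\beta(x)$ with $0\ne\beta\in C_c^\infty(\mathcal U)^n$.
\end{proof}

\subsection{Proofs of the main results}

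We first record a consequence of the density of perturbations with hidden solutions. For positive integers $T$ and $C$, the set of perturbations for which \eqref{eq:obs} holds with constant $C$ is closed, since solutions depend continuously on the coefficients. It contains no perturbation with a hidden solution. If those are dense for every $T$, each of these closed sets has empty interior. Null controllability at some time implies it at all later times. Therefore
\begin{equation}\label{eq:baire}
\text{the perturbations giving null controllability at some time form a meagre set.}
\end{equation}
The same argument applies in $\mathcal Y$ and in $\mathcal Y_+$.

\begin{proof}[Proof of Theorem \ref{th:main} and Corollary \ref{cor:stable}]
The first assertion of the theorem is contained in Lemma \ref{lem:alg}. Item 1 follows from item 4 of that lemma, Proposition \ref{prop:open} and Proposition \ref{prop:large}.

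Assume \eqref{eq:K}. Then there is a local identity. By Proposition \ref{prop:open}, every $V$ that gives approximate controllability at some time $T'<T$ is interior to $\mathcal N_T$. Such $V$ are dense, by Proposition \ref{prop:dense} applied at time $T/2$. They include $V=0$ if \eqref{eq:FH} holds. If \eqref{eq:FH} fails for an eigenpair $(\lambda,\Phi)$, the real or the imaginary part of $e^{-\lambda t}\Phi$ is a hidden solution for $V=0$. This proves item 2.

If \eqref{eq:K} fails, every $\tL_i$ equals $\C$. Item 3 then follows from Proposition \ref{prop:1d} and \eqref{eq:baire}.

In the corollary, statement 3 implies the other two by Proposition \ref{prop:open}. If statement 3 fails, we have just seen that perturbations with a hidden solution exist in every neighbourhood of $0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:cascade} and \ref{th:kalman}]
The reduction \eqref{eq:gap} preserves $\mathcal Y_+$, and so does the addition of $q_1\ge0$. Hence Theorem \ref{th:cascade} follows from Proposition \ref{prop:cascade} and \eqref{eq:baire}.

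For System \eqref{eq:Kal}, we have $(-H)^jB^\top\xi=B^\top(Q^\top)^j\xi$ in $\omega$. Under the Kalman condition, this gives a local identity with $\varrho=1$, and Proposition \ref{prop:open} applies. Otherwise we use Proposition \ref{prop:kalman} and \eqref{eq:baire}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:duprez}]
If $p$ and $q$ vanish in $\omega$, Proposition \ref{prop:cascade} and the reduction \eqref{eq:gap} rule out stability. The test \eqref{eq:FH} is necessary as above.

If $p=0$ and $q$ does not vanish on a closed ball in $\omega$, then $u=-Hw/q$ there. This is a local identity with $\varrho=1$, which proves item 2.

Let $d=1$ and $(p,q)\not\equiv0$ in $\omega$. By Lemma \ref{lem:alg} and Proposition \ref{prop:open}, it remains to check \eqref{eq:K}. For $\Phi=(w,u)$, the matrices $K_0,\dots,K_3$ express $w,w',w'',w'''$ in terms of $(w,u,w',u')$. Modulo the derivatives of $w$ of lower order,
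\[
\gamma w''\equiv(q-p')u-pu',\qquad \gamma w'''\equiv(q'-p'')u+(q-2p')u'-pu'' .
\]
Here $u''=-\lambda u/\gamma$, up to terms in $u$ and $u'$ that do not involve $\lambda$. The determinant of these two linear forms in $(u,u')$ is therefore $p^2\lambda/\gamma$ plus a function of $x$. It equals $q^2$ if $p\equiv0$ in $\omega$. In both cases it is not identically zero on $\omega\times\C$.
\end{proof}

\begin{remark}
Our perturbations depend on time and are small in $C^r$ for any prescribed $r$. We claim no smallness in analytic or Gevrey norms. We do not treat control regions that touch the boundary. In dimension $d\ge2$, we also leave open the case of a coupling of order one that acts in $\omega$.
\end{remark}

\end{document}
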